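# A SHARP BOUND FOR THE BAHADUR EFFICIENCY OF MINIMUM DISSIMILARITY ESTIMATORS OF LOCATION

Claude

*Autonomous unpublished manuscript*

The paper determines how efficient the minimum Monge–Gini–Kantorovich distance estimator of a location parameter can be when the scale is known. In every model with finite Fisher information, its local Bahadur efficiency exists and is at most $e^2/(1+e^2)\approx0.8808$. Up to location and scale, equality holds for exactly one density, proportional to $1/(e^2-1+e^{|x|})$. The bound extends to all estimators with the exact fit property in the quantile–quantile plot. Among these, the minimum distance estimator is the most efficient whenever the density is also log-concave. The constant comes from a sharp inequality for the variance of a function on subintervals of length one half.

*Key words and phrases:* Bahadur efficiency, exact fit, large deviations, minimum dissimilarity estimator, occupation time of a Brownian bridge, Wasserstein distance.

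**1. Introduction.** Let the observations be of the form
$$\tilde x_k=\mu+\tilde\varepsilon_k\qquad(k=1,2,\dots),\tag{1}$$
where $\mu$ is unknown and the errors are independent, with a known distribution function $F$. A *minimum dissimilarity estimator* (MDE) of $\mu$ selects the translate of $F$ that is closest to the empirical law in the Wasserstein distance of order one.

Bassetti and Regazzini [4] showed, under regularity conditions, that this estimator has bounded influence and that its limiting law is governed by an occupation time of a Brownian bridge. Their simulations for the normal model give confidence intervals only 3–4% longer than those of maximum likelihood, and they regard the balance between robustness and efficiency as favourable. Consistency and limit theorems for more general models are given in [3] and [5]. For the distance of order two, efficiency is studied in [1]. We know of no published bound on the efficiency for order one.

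The mean is efficient for normal errors, the median for Laplace errors, and the Hodges–Lehmann estimator for logistic errors. Since the MDE is built from $F$ itself, one may expect it to be nearly efficient for a well-chosen $F$. In the sense of Bahadur this is false, and the best possible value can be found exactly. We prove that, for every $F$ with finite Fisher information,
$$\operatorname{eff}(\mathrm{MDE})\le\frac{e^2}{1+e^2},$$
with equality if and only if the error density is, up to location and scale,
$$f_*(x)=\frac14\,\frac{e^2-1}{e^2-1+e^{|x|}}\qquad(x\in\mathbf R).\tag{2}$$
No symmetry, unimodality or moment condition is needed. Replacing the loss $|x|$ in the quantile form of the distance by $|x|^r$ with $r<1$, or by a truncated loss, does not help. The bound applies to every estimator which follows a majority of the quantile–quantile plot.

The bound concerns the probability of large errors, and hence the length of confidence intervals at high levels. It is not a bound on the asymptotic variance, because the limiting law need not be Gaussian. Joint estimation of location and scale is not treated.

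The efficiency criterion and the change of measure used below are due to Bahadur [2]; see [12] for location estimators. The search for the models which best suit a given procedure is a theme of Nikitin's book [9] on tests. The notion of exact fit comes from robust regression [10], where Stefanski [13] observed that it can force low finite-sample efficiency for unfavourable designs. Here the loss is asymptotic, and no choice of model avoids it.

Definitions are collected in Section 2. Section 3 expresses the efficiency of MDEs, and the tails of their limiting law, through a variational problem. Section 4 bounds the efficiency of exact fit estimators and shows that MDEs attain this bound in log-concave models. The main result, Proposition 5.2, is proved in Section 5. Section 6 gives examples, consequences for confidence bounds, and a sharp comparison with the mean.

**2. Main definitions and the exact fit property.** Throughout the paper we assume:

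(H) $F$ has a locally absolutely continuous density $f$ on $\mathbf R$, and $I:=\int_{\{f>0\}}f'^2/f\,dx<+\infty$.

Write $\lambda$ for Lebesgue measure on $(0,1)$ and $\|\cdot\|$ for the norm of $L^2(\lambda)$. Let $\mathcal H$ be the space of absolutely continuous functions $b$ on $[0,1]$ with $b(0)=b(1)=0$ and $\|b'\|<+\infty$. Put
$$Q(u):=\inf\{x:F(x)\ge u\},\qquad \psi:=(f'/f)\circ Q,\qquad g(u):=\int_0^u\psi\,d\lambda .$$
Since $f'=0$ almost everywhere on $\{f=0\}$, the Cauchy–Schwarz inequality shows that $f'$ is integrable. Hence $f$ is bounded and vanishes at infinity, and $f'\in L^2(\mathbf R)$. As $Q$ has law $F$ under $\lambda$, we get
$$f=g\circ F,\qquad g=f\circ Q\ \text{ on }(0,1),\qquad g\in\mathcal H,\qquad g>0\ \text{ a.e.},\qquad \|\psi\|^2=I>0.$$

Let $\mathbf F_n$ be the empirical distribution function, and let
$$R_n(u):=\mathbf F_n^{-1}(u)-Q(u)\qquad(0<u<1)$$
be the residual of the quantile–quantile plot. The dissimilarity between $\mathbf F_n$ and $F(\cdot-c)$ is $\int|R_n-c|\,d\lambda$. Thus an MDE $\hat\mu_n$ is a median of $R_n$ with respect to $\lambda$. We use this as the definition even when $F$ has no expectation. Any measurable choice of the median is allowed.

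For a sequence $T=(T_n)$ of estimators, set
$$\overline{\operatorname{eff}}(T):=\limsup_{t\downarrow0}\ \limsup_{n\to\infty}\ \frac{-2}{nIt^2}\log P_\mu\{|T_n-\mu|>t\}.$$
If the same value is obtained with both upper limits replaced by lower limits, it is denoted by $\operatorname{eff}(T)$ and called the *local Bahadur efficiency*. In regular models, the best value for consistent estimators is $1$; see [2]. All our statements hold at every $\mu$. In the proofs we translate so that $\mu=0$.

We say that $T$ has the *exact fit property* if the following holds.

(E) For all $\delta,\zeta>0$ there is $\eta>0$ such that, for all sufficiently large $n$, all samples and all real $c$,
$$\lambda\{|R_n-c|\le\eta\}\ge\tfrac12+\delta\quad\Longrightarrow\quad|T_n-c|\le\zeta .$$

MDEs satisfy (E) with $\eta=\zeta$. More generally, let $\rho$ be even, continuous, subadditive, nondecreasing on $[0,+\infty)$, and zero exactly at the origin. Let $T_n$ minimize $c\mapsto\int[\rho(R_n-c)-\rho(R_n)]\,d\lambda$. Under the premise of (E), the triangle inequality gives
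$$0\ge\int[\rho(R_n-T_n)-\rho(R_n-c)]\,d\lambda\ge2\delta\rho(T_n-c)-2\rho(\eta).$$
So (E) holds with any $\eta>0$ such that $\rho(\eta)<\delta\rho(\zeta)$. This covers $\rho(x)=\min(|x|,1)$, and the losses $|x|^r$ of [4, formula (3)] for $0<r\le1$.

We shall use the Kullback–Leibler divergence in the form
$$K(G|F)=\int\phi(r)\,dF,\qquad\text{where }\ \frac{dG}{dF}=1+r,\quad\phi(r):=(1+r)\log(1+r)-r.$$
It is $+\infty$ if $G$ is not absolutely continuous with respect to $F$. Note that $\phi(r)\sim r^2/2$ as $r\to0$. If $dG/dF$ is bounded away from $0$ and $+\infty$, then, for Borel sets $E_n\subset\mathbf R^n$,
$$G^n(E_n)\to1\quad\Longrightarrow\quad\limsup_n\,-\tfrac1n\log F^n(E_n)\le K(G|F).\tag{3}$$
Indeed, for each $\eta>0$, the law of large numbers shows that $dG^n/dF^n\le e^{n(K(G|F)+\eta)}$ on a subset of $E_n$ whose $G^n$-probability tends to one.

Two classical theorems will also be needed; see [7, Theorems 6.2.10 and 5.2.3].

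*Sanov's upper bound.* If $H_n$ is the empirical law of $n$ independent uniform variables, and $\Gamma$ is a weakly closed set of laws on $[0,1]$, then
$$\liminf_n-\tfrac1n\log P\{H_n\in\Gamma\}\ge\inf_{H\in\Gamma}K(H|\lambda).$$

*Schilder's theorem, for a standard Brownian bridge $\mathbf B$.* As $\xi\to+\infty$, the laws of $\mathbf B/\xi$ satisfy the large deviation principle in $C[0,1]$ with speed $\xi^2$. The rate is $\|b'\|^2/2$ on $\mathcal H$ and $+\infty$ elsewhere.

**3. Characterization of the efficiency of MDEs.** Let $\hat h$ be a median of $\mathbf B/g$ with respect to $\lambda$. If the support of $F$ is an interval and $\int\sqrt{F(1-F)}\,dx<+\infty$, then $\hat h$ is the limit in law of $\sqrt n(\hat\mu_n-\mu)$; see [4, Proposition 4.1 and formula (6)]. We need this fact only to interpret the results. Define
$$S:=\{b\in C[0,1]:\lambda\{b\ge g\}\ge\tfrac12\},\qquad C_F:=\inf_{b\in S\cap\mathcal H}\|b'\|^2 .$$
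We have $C_F\le I$ because $g\in S$. We have $C_F>0$ because $\sup|b|\le\|b'\|$ on $\mathcal H$ and $g>0$ almost everywhere.

**Proposition 3.1.** *Under* (H), *the efficiency of any MDE exists, and*
$$\operatorname{eff}(\hat\mu)=\frac{C_F}{I},\qquad\lim_{\xi\to+\infty}\frac{-2}{\xi^2}\log P\{|\hat h|>\xi\}=C_F .$$

P r o o f. Put $O:=\{b\in C[0,1]:\lambda\{b>g\}>\frac12\}\subset S$. By Fatou's lemma, $O$ is open and $S$ is closed. We establish three claims:

(a) $C_F$ is the infimum of $\|b'\|^2$ over $O\cap\mathcal H\cap C^1[0,1]$;

(b) $\limsup_{t\downarrow0}\limsup_n-2(nt^2)^{-1}\log P\{\hat\mu_n>t\}\le C_F$;

(c) $\liminf_{t\downarrow0}\liminf_n-2(nt^2)^{-1}\log P\{\hat\mu_n>t\}\ge C_F$.

*Proof of claim* (a). Take $b\in S\cap\mathcal H$ and $\eta>0$. The function $h(u):=(g(u)-b(u))/(u(1-u))$ is continuous on $(0,1)$, and $\lambda\{h\le0\}\ge\frac12$. Either $h<\eta$ everywhere, or the open set $\{0<h<\eta\}$ is nonempty. In both cases $\lambda\{h<\eta\}>\frac12$, which means that $b+\eta u(1-u)$ belongs to $O$. Since $O$ is open, this function can be approximated in $\mathcal H$ by $C^1$ elements of $O\cap\mathcal H$. Now let $\eta\downarrow0$.

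*Proof of claim* (b). Take $b\in O\cap\mathcal H\cap C^1[0,1]$. For small $t>0$, $G_t:=F-t\,b\circ F$ is a distribution function with $dG_t/dF=1-t\,b'\circ F$. Hence
$$K(G_t|F)=\tfrac12t^2\|b'\|^2+o(t^2).$$
For each $u\in(0,1)$,
$$G_t(Q(u)+t)=u+t\,(g(u)-b(u))+o(t).$$
By Fatou's lemma, $\lambda\{u:G_t(Q(u)+t)<u\}>\frac12$ for all small $t$.

Fix such a $t$ and sample from $G_t$. By the Glivenko–Cantelli theorem and Fatou's lemma, almost surely
$$\lambda\{R_n>t\}=\lambda\{u:\mathbf F_n(Q(u)+t)<u\}>\tfrac12$$
for all large $n$, and then $\hat\mu_n>t$. The claim follows from (3) and (a).

*Proof of claim* (c). Let $H_n$ be the empirical distribution function of the uniform variables $F(\tilde x_k)$, and put $v_t(u):=F(Q(u)+t)$. Then $H_n(v_t(u)-)\le\mathbf F_n(Q(u)+t)$. If $\hat\mu_n>t$, we have $\lambda\{R_n>t\}\ge\frac12$, so $H_n$ belongs to
$$\Gamma_t:=\bigl\{H:\ \lambda\{u:H(v_t(u)-)\le u\}\ge\tfrac12\bigr\}.$$
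This set is weakly closed, by Fatou's lemma and the lower semicontinuity of $H\mapsto H(v-)$. In view of Sanov's bound, it suffices to prove that
$$t_j\downarrow0,\quad H^{(j)}\in\Gamma_{t_j},\quad 2K(H^{(j)}|\lambda)/t_j^2\to\ell<+\infty\qquad\Longrightarrow\qquad\ell\ge C_F .$$

Let $1+r_j$ be the density of $H^{(j)}$, and set
$$w_j:=\sqrt{1+r_j/3},\qquad s_j:=\frac{r_j}{t_jw_j}.$$
The inequality $2\phi(r)\ge r^2/(1+r/3)$ for $r\ge-1$, familiar from the proof of Pinsker's inequality, gives $\limsup\|s_j\|^2\le\ell$. Since $\|w_j\|=1$, we also have
$$\|w_j-1\|^2\le\int|r_j|\,d\lambda\le t_j\|s_j\|\to0.$$
Pass to a subsequence along which $s_j$ converges weakly in $L^2$ to some $s$. Then, uniformly in $u$,
$$b_j(u):=\frac{u-H^{(j)}(u)}{t_j}=-\int_0^us_jw_j\,d\lambda\ \longrightarrow\ b(u):=-\int_0^us\,d\lambda .$$
Thus $b\in\mathcal H$ and $\|b'\|^2\le\ell$.

The condition $H^{(j)}\in\Gamma_{t_j}$ says that
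$$b_j(v_{t_j}(u))\ge\frac{v_{t_j}(u)-u}{t_j}$$
on a set of measure at least $\frac12$. For each $u$, the left side tends to $b(u)$ and the right side to $g(u)$. The points which lie in infinitely many of these sets form a set of measure at least $\frac12$. Hence $b\in S$ and $\ell\ge C_F$, which proves (c).

The reflection $x\mapsto-x$ replaces $g(u)$ by $g(1-u)$, and $R_n(u)$ by $-R_n(1-u)$ almost everywhere. It leaves $C_F$ unchanged. So (b) and (c) also hold for $\{\hat\mu_n<-t\}$, and the first assertion follows.

Finally,
$$\{\mathbf B/\xi\in O\}\subset\{\hat h>\xi\}\subset\{\mathbf B/\xi\in S\},$$
and the same inclusions hold for $-\mathbf B$ and $-\hat h$. Schilder's theorem and (a) give the second assertion. Proposition 3.1 is proved.

**4. Exact fit estimators: loss of information and optimality of MDEs.** For an interval $J\subset(0,1)$ of positive length, put
$$\psi_J:=\frac1{\lambda(J)}\int_J\psi\,d\lambda,\qquad V(J):=\int_J(\psi-\psi_J)^2\,d\lambda .$$
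Thus $V(J)$ is the Fisher information lost when the observations in the corresponding range of quantiles are grouped into one cell. Define
$$L_F:=\sup\sum_iV(J_i),$$
where the supremum is over finite families of disjoint open intervals of total length at most $\frac12$.

An exact fit estimator can be displaced by translating just over half of the distribution, while the shape of the rest stays unchanged. This is the idea behind the next bound.

**Proposition 4.1.** *Under* (H), *every $T$ with property* (E) *satisfies* $\overline{\operatorname{eff}}(T)\le1-L_F/I$.

P r o o f. Since $V(J)$ is continuous in the endpoints of $J$, it suffices to consider a family $(J_i)$ of total length less than $\frac12$. The open set $\{g>0\}\setminus\bigcup_i\overline{J_i}$ has measure greater than $\frac12$. It therefore contains a finite union $A$ of disjoint nondegenerate compact intervals $[a_j,b_j]$ with $\lambda(A)>\frac12$.

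Let $D$ range over the components of $(0,1)\setminus A$. Each $J_i$ lies in one of them, and a mean minimizes the squared deviation. Hence
$$\sum_DV(D)\ge\sum_iV(J_i).\tag{4}$$

Since $f=g\circ F$ is continuous, it is bounded away from zero on a neighbourhood of each $[Q(a_j),Q(b_j)]$. For small $c>0$, define a law $G_c$ as follows. On each interval $[Q(a_j)+c,Q(b_j)+c]$, its density is $f(x-c)$. For each $D=(u,v)$, its density on $(Q(u)+c,Q(v)+c)$ is the constant multiple of $f(x)$ which gives that interval mass $v-u$. Here $Q(0):=-\infty$ and $Q(1):=+\infty$.

The $F$-mass of the last interval is
$$v-u+c\,(g(v)-g(u))+o(c)=\lambda(D)\,(1+c\psi_D+o(c)).$$
Write $dG_c/dF=1+r_c$. Then $r_c=-c\psi_D+o(c)$ on the interval associated with $D$, while $r_c(x)=f(x-c)/f(x)-1$ on the translated compact intervals. In particular, $\sup|r_c|\to0$. Also $(f(\cdot-c)-f)/c\to-f'$ in $L^2(\mathbf R)$. It follows that
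$$\lim_{c\downarrow0}\frac{2K(G_c|F)}{c^2}=\int_A\psi^2\,d\lambda+\sum_D\lambda(D)\psi_D^2=I-\sum_DV(D).\tag{5}$$

On each translated compact interval, $G_c(x)=F(x-c)$, and this function is strictly increasing there. If we sample from $G_c$, the Glivenko–Cantelli theorem shows that, almost surely, $R_n(u)\to c$ for all $u$ in the interior of $A$. Consequently
$$\liminf_n\lambda\{|R_n-c|\le\eta\}\ge\lambda(A)>\tfrac12\qquad(\eta>0),$$
and (E) yields $T_n\to c$ almost surely.

Take $c=\theta t$ with $\theta>1$, and apply (3) to the events $\{T_n>t\}$. By (4) and (5),
$$\overline{\operatorname{eff}}(T)\le\theta^2\Bigl(1-I^{-1}\sum_iV(J_i)\Bigr).$$
Let $\theta\downarrow1$ and optimize over the family. Proposition 4.1 is proved.

For log-concave densities the bound is attained. The argument rests on the minimal energy property of concave functions, which is used for boundary crossing probabilities in [6].

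**Proposition 4.2.** *If* (H) *holds and $f$ is log-concave, then* $\operatorname{eff}(\hat\mu)=1-L_F/I$. *In particular, MDEs have the greatest efficiency among all estimators with property* (E).

P r o o f. By Propositions 3.1 and 4.1, it is enough to show that $\|b'\|^2\ge I-L_F$ for $b\in S\cap\mathcal H$.

The open set $U:=\{b<g\}$ has measure at most $\frac12$, and $b=g$ at the endpoints of each of its components $J_i$. Let $\bar b$ and $\bar g$ be obtained from $b$ and $g$ by linear interpolation across every $J_i$. This replaces each derivative by its average on $J_i$. Therefore $\bar b,\bar g\in\mathcal H$, and
$$\|\bar b'\|\le\|b'\|,\qquad\|\bar g'\|^2=I-\sum_iV(J_i)\ge I-L_F .$$

The difference $\Delta:=\bar b-\bar g$ vanishes on $U$ and is nonnegative elsewhere. By log-concavity, $\psi$ has a nonincreasing version, and hence so has $\bar g'$. Let $\chi_M$ be the truncation of $\bar g'$ at $\pm M$. Integration by parts gives $\int\Delta'\chi_M\,d\lambda=-\int\Delta\,d\chi_M\ge0$. Letting $M\to+\infty$, we get $\int\Delta'\bar g'\,d\lambda\ge0$. Thus
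$$\|b'\|^2\ge\|\bar g'+\Delta'\|^2\ge\|\bar g'\|^2\ge I-L_F.$$
Proposition 4.2 is proved.

**5. The sharp bound and the extremal model.** It remains to minimize $L_F/I$ over all models. The symmetric density (2) has distribution function
$$F_*(x)=\tfrac14\log\bigl(1+(e^2-1)e^x\bigr)\qquad(x\le0).$$
Hence $g_*(u)=\frac14(1-e^{-4\min(u,1-u)})$, and
$$\psi_*(u)=\begin{cases}e^{-4u}&(0<u<\frac12),\\[2pt]-e^{-4(1-u)}&(\frac12<u<1).\end{cases}$$
This function is decreasing, so $f_*$ is log-concave. It satisfies (H), with $I=(1-e^{-4})/4$.

In the following inequality, $\psi$ need not come from a density.

**Proposition 5.1.** *For every $\psi\in L^2(0,1)$ with $\int\psi\,d\lambda=0$,*
$$\max_{0\le a\le1/2}V\bigl((a,a+\tfrac12)\bigr)\ \ge\ \frac{\|\psi\|^2}{1+e^2}+\frac1{160}\min_{k\in\mathbf R}\|\psi-k\psi_*\|^2.\tag{6}$$
*For $\psi=\psi_*$, every interval $J$ of length $\frac12$ has $V(J)=\|\psi_*\|^2/(1+e^2)$.*

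P r o o f. We average over the position of the interval with a suitable probability measure, and then complete the square.

Put $z=4a-1\in[-1,1]$, and define
$$p(z):=\psi(a),\qquad q(z):=\psi(a+\tfrac12),\qquad s:=\frac{p+q}2,\qquad m(z):=2\int_a^{a+1/2}\psi\,d\lambda .$$
The function $m$ is absolutely continuous, with $m'=(q-p)/2$. Thus $p=s-m'$ and $q=s+m'$. Since $\psi$ has mean zero, $m(-1)=-m(1)$.

In the rest of this proof, integrals with no indicated measure are with respect to $dz$, and they extend over $[-1,1]$ unless limits are shown. Writing $W(z):=V((a,a+\frac12))$, we have
$$\|\psi\|^2=\frac12\int(s^2+m'^2),\qquad W(z)=\frac14\int_z^1p^2+\frac14\int_{-1}^zq^2-\frac12m(z)^2.\tag{7}$$

Let $\tau:=\tanh1$, so that $1/(1+e^2)=(1-\tau)/2$. Consider the probability measure on $[-1,1]$ given by
$$\nu(dz):=\frac\tau2\operatorname{sech}^2z\,dz+\frac{1-\tau^2}2(\delta_{-1}+\delta_1).$$
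For $|z|<1$ we have $\nu([-1,z])=(1+\tau\tanh z)/2$. By (7) and Fubini's theorem,
$$4\int W\,d\nu=\int\bigl(s^2+m'^2-2\tau sm'\tanh z-\tau m^2\operatorname{sech}^2z\bigr)-2(1-\tau^2)m(1)^2 .$$
Set
$$w:=s-m'\tanh z,\qquad\mathcal D:=\int W\,d\nu-\frac{\|\psi\|^2}{1+e^2}.$$
Subtracting $(1-\tau)\int(s^2+m'^2)$ from the preceding identity gives
$$4\mathcal D=\tau\int w^2+\tau\int(m'^2-m^2)\operatorname{sech}^2z-2(1-\tau^2)m(1)^2 .$$

Now write $m=y\cosh z$. Then $y(-1)=-y(1)$ and $(1-\tau^2)m(1)^2=y(1)^2$. Moreover,
$$(m'^2-m^2)\operatorname{sech}^2z=y'^2-2y^2\operatorname{sech}^2z+(y^2\tanh z)'.$$
With $\mathcal E(y):=\int(y'^2-2y^2\operatorname{sech}^2z)$, we obtain
$$4\mathcal D=\tau\int w^2+\tau\mathcal E(y)-2(1-\tau^2)y(1)^2.\tag{8}$$

Decompose $y=c\tanh z+r$, where $c:=y(1)/\tau$, so that $r(\pm1)=0$. Since $(\tanh z)''=-2\operatorname{sech}^2z\tanh z$, integration by parts shows that the cross term in $\mathcal E(y)$ vanishes and that
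$$\mathcal E(y)=2c^2\tau(1-\tau^2)+\mathcal E(r).$$
The first term on the right, multiplied by $\tau$, cancels the last term of (8). Wirtinger's inequality $\int r^2\le(4/\pi^2)\int r'^2$ now gives
$$\frac{4\mathcal D}\tau=\int w^2+\mathcal E(r)\ \ge\ \int w^2+\Bigl(1-\frac8{\pi^2}\Bigr)\int r'^2\ \ge\ 0.\tag{9}$$

Next consider $\psi_0:=-ce\,\psi_*$. For this function, $p=-ce^{-z}$ and $q=ce^z$, so $s=m=c\sinh z$. Formula (7) shows that its function $W$ is constant and equal to $c^2(1-e^{-2})/4$. The choice $c=-1/e$ proves the last assertion of the proposition.

For the original $\psi$, the pair $(m,s)$ associated with $\psi-\psi_0$ is
$$m_1=r\cosh z,\qquad s_1=w+m_1'\tanh z .$$
By (7) and Wirtinger's inequality,
$$\|\psi-\psi_0\|^2\le\int w^2+\Bigl(\tau^2+\frac12\Bigr)\int m_1'^2\le\int w^2+\Bigl(\tau^2+\frac12\Bigr)\Bigl(\cosh1+\frac2\pi\sinh1\Bigr)^2\int r'^2 .$$
The last coefficient is less than $5.68$, and $5.68<30(1-8/\pi^2)$. Hence (9) yields
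$$\|\psi-\psi_0\|^2\le120\,\mathcal D/\tau\le160\,\mathcal D.$$
Since $\max W\ge\int W\,d\nu$, we obtain (6). Proposition 5.1 is proved.

We can now prove the main result. Let $\varrho:=\int\psi\psi_*\,d\lambda/(\|\psi\|\,\|\psi_*\|)$ be the correlation between the two score functions.

**Proposition 5.2.** *Assume* (H). *Every estimator with property* (E), *and in particular every MDE, satisfies*
$$\overline{\operatorname{eff}}(T)\le\frac{e^2}{1+e^2}-\frac{1-\varrho^2}{160}.\tag{10}$$
*If $F(x)=F_*(k(x-x_0))$ for some $k>0$ and $x_0\in\mathbf R$, then $\operatorname{eff}(\hat\mu)=e^2/(1+e^2)$. For every other $F$, one has $\varrho^2<1$.*

P r o o f. Inequality (10) follows from Proposition 4.1 and (6).

If $\varrho^2=1$, then $g=kg_*$ for some $k$, and $k>0$ because $g>0$ almost everywhere. Thus $F$ solves the equation $F'=kg_*(F)$, whose right side is Lipschitz in $F$. Choosing $x_0$ with $F(x_0)=\frac12$, we conclude by uniqueness that $F(x)=F_*(k(x-x_0))$.

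The ratio $L_F/I$ is invariant under changes of location and scale. So it remains to treat $F=F_*$, where we must exclude the possibility that several short intervals lose more information than one interval of length $\frac12$. Put
$$v(J):=\frac{V(J)}{\lambda(J)},\qquad v_*:=\frac{2I}{1+e^2}.$$
By Proposition 5.1, $v(J)=v_*$ whenever $\lambda(J)=\frac12$. We claim that
$$v(J)\le v_*\qquad\text{for every open interval }J\text{ with }\lambda(J)\le\tfrac12.\tag{11}$$

Suppose first that $\frac12\notin J$. By symmetry we may assume $J\subset(0,\frac12)$. Translating $J$ to the left multiplies the values of $\psi_*$ by a constant at least $1$. So it suffices to take $J=(0,x/2)$ with $0<x\le1$. In that case
$$v(J)=\frac{1-e^{-4x}}{4x}-\Bigl(\frac{1-e^{-2x}}{2x}\Bigr)^2=x^2e^{-2x}\cdot\frac{\sinh x}{x}\cdot\frac{x\cosh x-\sinh x}{x^3}.$$
All three factors are positive and increasing on $(0,1]$, the last two because their power series have nonnegative coefficients. The value at $x=1$ is $v_*$, so (11) holds.

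Suppose now that $\frac12\in J$. Among the intervals of length at most $\frac12$ which contain $J$, choose one, $J'$, that maximizes $v$. It exists by compactness, and its endpoints differ from $0$, $\frac12$ and $1$. When an endpoint $u$ moves outwards at unit speed, the derivative of $v$ is
$$\frac{(\psi_*(u)-(\psi_*)_{J'})^2-v(J')}{\lambda(J')}.$$
Since $\psi_*$ is strictly monotone, its largest squared deviation from $(\psi_*)_{J'}$ occurs at an endpoint and exceeds the mean squared deviation. The derivative is therefore positive for at least one endpoint. Maximality forces $\lambda(J')=\frac12$, and so $v(J)\le v(J')=v_*$.

Summing (11) over a family of intervals gives $L_F\le v_*/2$, and a single interval of length $\frac12$ gives equality. By Proposition 4.2, $\operatorname{eff}(\hat\mu)=1-1/(1+e^2)$. Proposition 5.2 is proved.

**6. Examples and confidence bounds.** Proposition 4.2 gives closed forms in several familiar models. We keep the notation $v(J)=V(J)/\lambda(J)$.

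**Example 6.1.** For the logistic law, $\psi(u)=1-2u$, $I=\frac13$ and $V(J)=\lambda(J)^3/3$. Hence $L_F=\frac1{24}$ and $\operatorname{eff}(\hat\mu)=\frac78$.

For the Laplace law, $\psi(u)=\operatorname{sign}(\frac12-u)$ and $I=1$. Here $v(J)\le1$, with equality for $J=(\frac14,\frac34)$. Hence $\operatorname{eff}(\hat\mu)=\frac12$.

**Example 6.2.** For the standard normal law, $\psi=-Q$ and $I=1$. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Fix $\ell\le\frac12$, and put $x=Q(a)$, $y=Q(a+\ell)$ and $m=\mathbf E(Z\mid x<Z<y)$. Then
$$\frac d{da}V((a,a+\ell))=(y-m)^2-(x-m)^2=(y-x)(x+y-2m).$$
If $x+y\ge0$, reflection about the midpoint of $(x,y)$ shows that $2m\le x+y$, so the derivative is nonnegative. By symmetry, $v$ is largest, among intervals of length $\ell$, on $(1-\ell,1)$.

Its value there is $\operatorname{Var}(Z\mid Z>x)=1-h'(x)$, where now $x=Q(1-\ell)\ge0$ and $h=\varphi/(1-\Phi)$. The function $h$ is convex [11]. Thus $v(J)\le1-h'(0)=1-2/\pi$ whenever $\lambda(J)\le\frac12$, with equality for $J=(\frac12,1)$. Consequently
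$$\operatorname{eff}(\hat\mu)=\frac12+\frac1\pi .$$

We turn to the intervals $\hat\mu_n\pm c_\alpha/\sqrt n$ of [4, Section 6], where $c_\alpha$ is the $(1-\alpha)$-quantile of $|\hat h|$. Let $z_\alpha$ be the corresponding quantile of $|Z|$, so that an asymptotically efficient estimator uses the constant $z_\alpha/\sqrt I$.

As $\alpha\downarrow0$, Proposition 3.1 gives $c_\alpha^2\sim2\log(1/\alpha)/C_F$, while $z_\alpha^2\sim2\log(1/\alpha)$. By Proposition 5.2, every model satisfying (H) has
$$\lim_{\alpha\downarrow0}\frac{c_\alpha}{z_\alpha/\sqrt I}=\operatorname{eff}(\hat\mu)^{-1/2}\ge\sqrt{1+e^{-2}}.\tag{12}$$

Table 1. Efficiency of MDEs and limiting ratio of confidence bounds

| | Laplace | normal | logistic | density (2) |
|---|---|---|---|---|
| efficiency | $1/2$ | $1/2+1/\pi$ | $7/8$ | $e^2/(1+e^2)$ |
| numerical value | 0.5000 | 0.8183 | 0.8750 | 0.8808 |
| limit in (12) | 1.414 | 1.105 | 1.069 | 1.066 |

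In the normal model, the excess length of 3–4% simulated in [4, Table 2], at levels from $0.95$ to $0.995$, therefore does not persist. It tends to about $10.5\%$ as the level tends to one.

There is also a sharp guarantee in the opposite direction, in the spirit of the Hodges–Lehmann bound [8]. The comparison is now with the usual asymptotic interval based on the sample mean.

**Proposition 6.1.** *If* (H) *holds and $F$ has finite variance $\sigma^2$, then $\sigma^2C_F\ge\frac14$. Equivalently,*
$$\lim_{\alpha\downarrow0}\frac{c_\alpha}{\sigma z_\alpha}\le2 .$$
*The constant cannot be improved in this class of models.*

P r o o f. Take $b\in S\cap\mathcal H$. Replacing it by $|b|$, we may assume $b\ge0$. Let $m$ be the mean of $F$. Since $\int b'\,d\lambda=0$,
$$b(F(x))=\int_0^1b'(u)\bigl(\mathbf 1_{\{Q(u)\le x\}}-\mathbf 1_{\{m\le x\}}\bigr)\,du .$$
Fubini's theorem and the Cauchy–Schwarz inequality give
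$$\frac12\le\int\frac bg\,d\lambda=\int_{\{f>0\}}b(F(x))\,dx\le\int_{\mathbf R}b(F(x))\,dx=\int b'\,(m-Q)\,d\lambda\le\sigma\|b'\| .$$
This proves the inequality.

For sharpness, take a small $\delta>0$, put $p:=1/(4\Phi(-\delta))$, and let
$$f(x):=p\,\varphi(x)+\frac{1-p}\delta\cos^2\Bigl(\frac{\pi x}{2\delta}\Bigr)\mathbf 1_{\{|x|\le\delta\}} .$$
This symmetric density is a mixture of two densities with finite information, so it satisfies (H). Moreover, $F(-\delta)=\frac14$ and $\sigma^2\le p+\delta^2$.

Let $b$ equal $g$ outside $(\frac14,\frac34)$ and equal $g(\frac14)$ on that interval. Then $b\in S\cap\mathcal H$, and
$$\|b'\|^2=p\int_{|x|>\delta}x^2\varphi(x)\,dx\le p.$$
Hence $\sigma^2C_F\le p(p+\delta^2)$, which tends to $\frac14$ as $\delta\downarrow0$. Proposition 6.1 is proved.
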